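# Approximating Sparse Functions of Ill-Conditioned Matrices using Few Matrix-vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a symmetric positive definite $n\times n$ matrix $A$, with $\|A\|_2\le1$, be available only through products $x\mapsto Ax$. Suppose that $f(A)$ is close to a matrix with $k$ nonzero entries per row. Existing methods apply $f(A)$ to a set of sensing vectors by a Krylov method. For roots and the logarithm, this can multiply the cost by $\sqrt\kappa$ when the spectrum lies in $[1/\kappa,1]$. We show that this factor can be made polylogarithmic.

For a class of monotone analytic functions that includes the logarithm and every fixed nonzero real power, $k\,\mathrm{polylog}(n\kappa/\varepsilon)$ products with $A$ recover $f(A)$ to accuracy $\varepsilon$ with high probability. The departure from sparsity and the errors in the products must be inverse polynomially small. The algorithm runs in polynomial time if the sparsity pattern is known, and needs a further factor $n^{2k}$ in time if it is not.

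For roots $A^{1/p}$ with fixed real $p>1$ and exact products, we give a polynomial-time algorithm that needs neither the pattern nor a lower bound on the spectrum. If $A^{1/p}$ is within $\varepsilon/40$ of a symmetric matrix with $k$ nonzero entries per row, it finds a sparse approximation with $2$-norm error $\varepsilon$ from $k^2\,\mathrm{polylog}(n/\varepsilon)$ products.

## 1 Introduction

Matrix functions connect many dense operators with the sparse objects that generate them. The logarithm of a heat kernel is a multiple of a graph Laplacian, and a suitable power of a fractional diffusion operator is a discretized differential operator. In such problems the dense matrix $A$ can be applied to vectors, while the sparse matrix $f(A)$ is what one wants to know. This paper asks how many products $x\mapsto Ax$ are needed to approximate $f(A)$ when it is nearly sparse. We assume nothing about the sparsity of $A$.

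Park and Nakatsukasa [19] recover $f(A)$ from $s$ products with $f(A)$, by compressed sensing or by probing. Each of these costs $m$ products with $A$ in a Krylov method. They point out that the total $ms$ can exceed the $n$ products that reveal all of $A$. In their Section 4.2, where $A$ is constructed to have a sparse square root or logarithm, they report $1254$ products for $n=900$ and $3420$ products for $n=700$.

The factor $s$ reflects sparsity, and the factor $m$ reflects conditioning. On $[1/\kappa,1]$, highly accurate polynomial approximation of a root or of the logarithm needs degree at least of order $\sqrt\kappa$. On $[0,1]$, approximating $x^{1/p}$ within $\varepsilon$ needs degree of order $\varepsilon^{-p/2}$, by a theorem of Bernstein; see [21]. For unstructured matrices, degree bounds of this kind lead to lower bounds for all matrix-vector algorithms [10].

We show that sparsity of $f(A)$ also removes the need for a large $m$. Whatever has been learned about $f(A)$ can be turned into a preconditioner for $A+zI$. The preconditioner gives cheap access to smaller eigenvalues of $A$, which reveals more of $f(A)$ and lets us decrease $z$.

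The difficulty is to build a preconditioner from partial information. For a general $f$, we learn the action of $f(A)$ on a dominant eigenspace of $A$ that we do not know. A sparse matrix that fits these data may have spurious large eigenvalues on the complement. In Section 2 we remove them by subtracting a large multiple of the covariance of the fit. For roots, we have a uniform approximation $\widehat B\approx A^{1/p}$ at every stage, but $\widehat B^{\,p}$ can be a very poor preconditioner when $p>2$. In Section 3 we replace it by a multilevel solver.

### 1.1 Existing methods

Benzi and Razouk [7] prove decay bounds that make $f(A)$ nearly sparse, and Frommer, Schimmel and Schweitzer [11] analyze its recovery by probing. Amsel et al. [3] and Musco and Ramesh [18] give upper and lower bounds for approximating a matrix with a prescribed pattern from products with that matrix. Applied to $f(A)$, these recovery methods treat $x\mapsto f(A)x$ as a black box, as [19] does, and so inherit the factor $m$. Rational methods [12] need few shifted linear systems, but those systems must still be solved. In general, a positive definite system takes $\Omega(\sqrt\kappa\log(1/\varepsilon))$ products [10, Theorem 1.3].

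One can instead try to learn $A$. The general method of Amsel et al. [2] does so with about $\sqrt{nk}$ products, by searching an exponentially large family. Polylogarithmic counts are known when $A$ has geometric structure, as for elliptic solution operators [20] and hierarchical low-rank matrices [17]. The latter include many functions of banded matrices [8]. Our results need no geometry and apply equally to the pattern of an expander graph.

Two special cases are elementary. If $f(x)=1/x$, then $(Ax,x)$ is already an input-output pair for $f(A)$. If $A^{1/p}$ is exactly sparse and $p$ is an integer, then $A$ has at most $k^p$ nonzero entries per row.

The closest earlier work is that of Jambulapati, Li, Musco, Shiragur, Sidford and Tian [15]. They recover Laplacians and M-matrices from their (pseudo)inverses by recursive preconditioning. The idea of decreasing a shift geometrically and preconditioning each stage by the previous one comes from that line of work; see also [16]. Their method uses closure properties of those matrix classes. Here $f(A+zI)$ is in general not sparse, so a different construction is needed.

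We also borrow several standard tools. Ridge confidence ellipsoids and the determinant-doubling argument are familiar from linear bandits [1]. Repeated halving of the error is used in Hamiltonian learning [5]. Our multilevel recursion is in the spirit of [4], and our sparse fitting step is a Frank–Wolfe iteration [14].

### 1.2 Contributions

The counts below are for a fixed failure probability.

Our first contribution is Algorithm 1. It treats the monotone analytic functions defined in Section 2, for $A$ with spectrum in $[1/\kappa,1]$. Put $N=n\kappa\Gamma/\varepsilon$, where $\Gamma$ bounds $f$ and $1/f'$. For fixed powers and the logarithm, $\Gamma$ is polynomial in $\kappa$. Suppose that the sparsity error and the errors in the products are at most $N^{-C}$, for an absolute constant $C$.

- If the pattern is known, $O((k+\log N)\log^3N)$ products and polynomial time suffice (Theorem 4).
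- If it is unknown, $O(k\log^4N)$ products suffice, with a further factor $n^{2k}$ in time (Theorem 6).

Our second contribution is Algorithm 2, which finds the pattern of a root in polynomial time using exact products. Let $0\preceq A\preceq I$, fix $p>1$, and suppose that $A^{1/p}$ is within $\varepsilon/40$ of a symmetric matrix with $k$ nonzero entries per row. The algorithm reaches error $\varepsilon$ with $k^2\,\mathrm{polylog}(n/\varepsilon)$ products (Theorem 11). Its output has $O(k\log(2k)\log n)$ nonzero entries per row.

As a consequence, for fixed $k$, a sufficiently nearly sparse logarithm with unknown pattern can be recovered from $\kappa^{o(1)}\mathrm{polylog}(n/\varepsilon)$ exact products, without enumerating supports (Theorem 13).

### 1.3 Notation

We assume $n\ge2$ and $k\le n$. A matrix is *$k$-sparse* if each row has at most $k$ nonzero entries. We write $\|\cdot\|$ for the vector and matrix $2$-norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The semidefinite order is $\preceq$, and $A+z$ means $A+zI$.

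Scalar functions act on symmetric matrices through the eigenvalues [13]. This defines $\max(A,z)$ and $X_\pm=\max(\pm X,0)$. The parameters $\varepsilon,\nu\in(0,1)$ are the accuracy and the failure probability. Running times count exact real operations, with a symmetric eigendecomposition counted as $O(n^3)$.

## 2 Approximation for general monotone functions

In this section $A$ is symmetric with eigenvalues in $[1/\kappa,1]$, where $\kappa\ge2$, and $B=f(A)$. For $\Gamma\ge2$, we call $f$ *$\Gamma$-admissible* if it is analytic for $\operatorname{Re}x>0$, real on the positive axis, and satisfies

$$
|f(x)|\le\Gamma\quad\Big(\operatorname{Re}x>0,\ \tfrac1{4\kappa}\le|x|\le3\Big),\qquad
|f'(x)|\ge\tfrac1\Gamma\quad\Big(\tfrac1{4\kappa}\le x\le1\Big).
$$

The functions $e^x$, $\log x$ and $x^\alpha$, for fixed real $\alpha\ne0$, are admissible with $\Gamma=\kappa^{O(1)}$. Replacing $f$ by $-f$ if necessary, we take $f$ to be increasing on $[1/(4\kappa),1]$. We assume that $f^{-1}$ and the Taylor coefficients of $f$ can be evaluated.

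Put

$$
N=n\kappa\Gamma/\varepsilon,\qquad d=\lceil C_0\log_2N\rceil,\qquad \sigma=2^{-d},
$$

where $C_0$ is a large absolute constant. Since $N\ge8$, any fixed polynomial in $N$ and $d$ is smaller than any fixed negative power of $\sigma$ once $C_0$ is large enough. We use this finitely many times without comment.

Let $z_j=(4/5)^j$, and let $J$ be the first index with $z_J\le1/\kappa$. Then $J=O(\log\kappa)$ and $z_J>4/(5\kappa)$.

### 2.1 Strategy for recovering $f(A)$ with a known pattern

We descend through the intervals $[z_{j+1},z_j]$ for $0\le j<J$. At stage $j$ we apply $B$ only to vectors that have been filtered towards the eigenvalues near $z_j$. Define

$$
v_j(x)=\frac{x-z_j}{x+z_j},\qquad \varphi_j(x)=\big(1-v_j(x)^2\big)^{22d}.
$$

Let $q_j(v)=\sum_{l<d}c_lv^l$ be the Taylor polynomial at $0$ of $v\mapsto f\big(z_j\frac{1+v}{1-v}\big)$.

**Lemma 1.** *We have $|c_l|\le\Gamma2^l$, and*

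$$
|f(x)-q_j(v_j(x))|\,\varphi_j(x)\le2\Gamma\sigma\ \text{ on }[1/\kappa,1],\qquad
\varphi_j(x)^2\ge\sigma\ \text{ on }[z_{j+1},z_j].
$$

*Proof.* The disc $|v|\le1/2$ corresponds to points with $\operatorname{Re}x>0$ and $z_j/3\le|x|\le3z_j$. Cauchy's estimate therefore bounds the $l$th Taylor coefficient by $\Gamma2^l$ for every $l$.

If $|v_j(x)|\le1/4$, the Taylor error is at most $2\Gamma2^{-d}$, and $\varphi_j\le1$. Otherwise $|f-q_j|\le\Gamma2^d$ and $\varphi_j\le(15/16)^{22d}\le4^{-d}$.

On $[z_{j+1},z_j]$ we have $|v_j|\le1/9$, so $\varphi_j^2\ge(80/81)^{44d}\ge2^{-d}$. ∎

To apply $v_j(A)$ we maintain an explicit symmetric matrix $\widehat A$ such that

$$
\|\widehat A-\max(A,z_j)\|\le z_j/2. \tag{1}
$$

**Lemma 2.** *Suppose that (1) holds and that each product $Ax$ is returned with error at most $\sigma^4\|x\|$. For any matrix $G$, using $O(d^2)$ products per column, we can compute $Y_j$ and $Z_j$ with*

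$$
\|Y_j-\varphi_j(A)G\|_F\le\sigma\|G\|_F,\qquad
\|Z_j-B\varphi_j(A)G\|_F\le3\Gamma\sigma\|G\|_F .
$$

*Proof.* Write $z=z_j$. By (1), $\frac14(A+z)\preceq\widehat A\preceq\frac32(A+z)$, and the eigenvalues of $\widehat A$ lie in $[1/(2\kappa),3/2]$. To compute $y_*=(A+z)^{-1}x$, iterate

$$
y_{t+1}=y_t+\tfrac14\widehat A^{-1}\big(x-(A+z)y_t\big),\qquad y_0=0 .
$$

In the norm $|y|=\|\widehat A^{1/2}y\|$, the exact iteration contracts the error by $5/6$. The inexact product adds at most $\frac12\kappa\sigma^4|y_t|$. Hence

$$
|y_{t+1}-y_*|\le\tfrac{11}{12}|y_t-y_*|+\tfrac12\kappa\sigma^4|y_*|,
$$

and so

$$
\|y_t-y_*\|\le\sqrt{3\kappa}\,\big((11/12)^t+6\kappa\sigma^4\big)\|x\|/z .
$$

Thus $O(d)$ products apply $V=v_j(A)=I-2z(A+z)^{-1}$ to $x$ with error at most $\sigma^3\|x\|$.

Both $V$ and $I-V^2$ have norm at most one. For a column $g$ of $G$, at most $45d$ applications of $V$ give all the vectors $V^l(I-V^2)^{22d}g$ with $l<d$. Each has error at most $((1+\sigma^3)^{45d}-1)\|g\|\le\sigma^2\|g\|$.

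The vector with $l=0$ is the column of $Y_j$. The combination with coefficients $c_l$ is the column of $Z_j$, and it is computed within $\Gamma2^d\sigma^2\|g\|=\Gamma\sigma\|g\|$. Lemma 1 completes the proof. ∎

Let $Y=[Y_0,\dots,Y_j]$ and $Z=[Z_0,\dots,Z_j]$ collect the data so far, so that $BY\approx Z$. Put $\tau=6\Gamma\sigma\sqrt{2nJ}$. We fit row $i$ by minimizing

$$
L_i(b)=\tau^{-2}\|Y^Tb-Z(i,:)^T\|^2+\Gamma^{-2}\|b\|^2 .
$$

The quadratic part of $L_i$ has matrix $H=\tau^{-2}YY^T+\Gamma^{-2}I$. For an index set $\Omega$, let $K_\Omega$ be the inverse of $H(\Omega,\Omega)$, padded with zeros to size $n\times n$. It measures what the data leave undetermined about a row supported in $\Omega$.

Individual entries of $B$ may remain badly determined until the last stage. However, the undetermined directions are almost orthogonal to the eigenspace already explored. Subtracting a large multiple of the matrices $K_\Omega$ therefore pushes the fit below $B$ and hardly affects that eigenspace. This gives Algorithm 1.

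**Algorithm 1 (descent through spectral windows).**

*Input:* products with $A$; $f,\kappa,\Gamma,\varepsilon,\nu$; row supports $\Omega_1,\dots,\Omega_n$ of size at most $k$.

*Output:* $\widehat B\approx f(A)$ with the given pattern, and $\widehat A\approx A$.

1. Set $s=\lceil\max\{16k,\,32\ln(2nJ/\nu)\}\rceil$. Draw $G\in\mathbb R^{n\times s}$ with independent $\mathcal N(0,1/s)$ entries. Set $\widehat A=I$ and $\lambda=\sqrt\sigma$.
2. For $j=0,\dots,J-1$:
   - (a) Compute $Y_j,Z_j$ by Lemma 2 and append them to $Y,Z$.
   - (b) Let row $i$ of $\widehat B$ minimize $L_i$ over vectors supported in $\Omega_i$.
   - (c) Set $K=\sum_iK_{\Omega_i}$.
   - (d) Set $B^-=\frac12(\widehat B+\widehat B^T)-2\lambda I-\frac2\lambda K$.
   - (e) Set $\widehat A=h_j(B^-)$, where $h_j(t)=f^{-1}\big(\min\{\max\{t,f(z_{j+1})\},f(1)\}\big)$.

#### 2.1.1 Complexity of Algorithm 1

Only step (a) uses $A$. The number of products is

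$$
O(sJd^2)=O\big((k+\log(N/\nu))\,\log\kappa\,\log^2N\big). \tag{2}
$$

Each stage also solves $n$ ridge problems with at most $k$ unknowns and computes one eigendecomposition. The time is polynomial in $n$ and $\log(N/\nu)$.

### 2.2 Analysis of Algorithm 1

The matrix $B^-$ can be very far from $B$. The next lemma shows that their parts above a threshold can nevertheless be close.

**Lemma 3.** *Let $X$ and $W$ be symmetric.*

*(i) If $X\preceq W$, then $\|W_+-X_+\|_F^2\le\langle W_+,W-X\rangle$.*

*(ii) If $h$ is $\Gamma$-Lipschitz, then $\|h(W)-h(X)\|_F\le\Gamma\|W-X\|_F$.*

*Proof.* Since $\langle X_+,X_-\rangle=\langle W_+,W_-\rangle=0$,

$$
\langle W_+-X_+,W-X\rangle=\|W_+-X_+\|_F^2+\langle W_+,X_-\rangle+\langle X_+,W_-\rangle .
$$

The last two terms are nonnegative, and so is $\langle X_+,W-X\rangle$. This proves (i).

Part (ii) is standard. If $(w_i,u_i)$ and $(x_l,y_l)$ are orthonormal eigenpairs of $W$ and $X$, then $\|h(W)-h(X)\|_F^2=\sum_{i,l}(h(w_i)-h(x_l))^2(u_i^Ty_l)^2$. ∎

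**Theorem 4 (Algorithm 1).** *There is an absolute constant $C$ such that the following holds. Let $A$ be symmetric with eigenvalues in $[1/\kappa,1]$, let $f$ be $\Gamma$-admissible, and put $N=n\kappa\Gamma/\varepsilon$. Suppose that*

- *$\|f(A)-S\|\le N^{-C}$ for some $S$ whose $i$th row is supported in the given set $\Omega_i$, with $|\Omega_i|\le k$;*
- *each product $Ax$ is returned with an arbitrary error of norm at most $N^{-C}\|x\|$.*

*Then Algorithm 1 runs in polynomial time, uses the number of products in (2), and with probability at least $1-\nu$ returns matrices satisfying*

$$
\|\widehat B-f(A)\|\le\varepsilon,\qquad \|\widehat A-A\|\le\frac{\varepsilon}{3\kappa}.
$$

*Proof.* Take $C=4C_0+4$, so that $N^{-C}\le\sigma^4$.

*The random event.* The smallest singular value of an $s\times k$ standard Gaussian matrix is at least $\sqrt s-\sqrt k-t$, except with probability $e^{-t^2/2}$ [9, Theorem II.13]. Apply this with $t=\sqrt s/4$ to the $nJ$ fixed subspaces $\varphi_l(A)\mathbb R^{\Omega_i}$. A chi-square bound also gives $\Pr(\|G\|_F^2>2n)\le e^{-ns/8}$. Hence, with probability at least $1-\nu$,

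$$
\|G\|_F^2\le2n,\qquad \|G^T\varphi_l(A)a\|\ge\tfrac12\|\varphi_l(A)a\| \tag{3}
$$

for all $l<J$ and all $a$ supported in one of the $\Omega_i$. The rest of the proof is deterministic.

We prove by induction that (1) holds at the start of stage $j$. It holds for $j=0$ because $\max(A,1)=I$. Suppose that it holds through stage $j$. Let $P$ be the spectral projector of $A$ for $[z_{j+1},1]$, and let $E=\widehat B-S$. We first show that

$$
E^TE\preceq5K,\qquad \langle P,K\rangle\le\sigma^{3/4}. \tag{4}
$$

*The error is dominated by $K$.* Since $\|S\|\le2\Gamma$, Lemma 2 gives

$$
\|SY_l-Z_l\|_F\le(2\Gamma\sigma+\sigma+3\Gamma\sigma)\|G\|_F\qquad(l\le j).
$$

Thus $\|SY-Z\|_F\le\tau$, and $L_i$ is at most $1+4=5$ at the $i$th row of $S$.

Let $E_i^T$ be the $i$th row of $E$. Expanding the nonnegative quadratic $L_i$ about its minimizer gives $E_i^THE_i\le5$. By the Cauchy–Schwarz inequality, $E_iE_i^T\preceq5K_{\Omega_i}$. Summing over $i$ proves the first part of (4).

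*The matrix $K$ is small on the explored eigenspace.* Write $K_{\Omega_i}$ as a sum of at most $k$ terms $aa^T$, where the vectors $a$ are the padded columns of $H(\Omega_i,\Omega_i)^{-1/2}$. Each has $a^THa=1$, so $\|Y^Ta\|\le\tau$ and $\|a\|\le\Gamma$.

Let $Y^\circ=[\varphi_0(A)G,\dots,\varphi_j(A)G]$. Lemma 2 gives $\|Y-Y^\circ\|_F\le\tau/(6\Gamma)$, and Lemma 1 gives $\sigma P\preceq\sum_{l\le j}\varphi_l(A)^2$. By (3),

$$
\sqrt\sigma\,\|Pa\|\le2\|Y^{\circ T}a\|\le2(\tau+\tau/6)\le3\tau. \tag{5}
$$

Hence $\langle P,K\rangle\le9nk\tau^2/\sigma=648\,\Gamma^2n^2kJ\sigma\le\sigma^{3/4}$.

*The new preconditioner.* For a unit vector $x$, (4) gives

$$
|x^T(\widehat B-B)x|\le\sigma+\|Ex\|\le2\lambda+\frac{\|Ex\|^2}{4\lambda}\le2\lambda+\frac2\lambda x^TKx .
$$

Therefore $D=B-B^-$ satisfies

$$
0\preceq D\preceq4\lambda I+\frac4\lambda K,\qquad \langle P,D\rangle\le8n\sigma^{1/4}.
$$

Let $\theta=f(z_{j+1})$. Since $f$ is increasing, $(B-\theta)_+\preceq2\Gamma P$. Lemma 3(i) now yields

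$$
\|(B-\theta)_+-(B^--\theta)_+\|_F^2\le\langle(B-\theta)_+,D\rangle\le16\Gamma n\sigma^{1/4}.
$$

The function $h_j$ is $\Gamma$-Lipschitz and satisfies $h_j(t)=h_j(\theta+(t-\theta)_+)$. Moreover, $h_j(B)=\max(A,z_{j+1})$. By Lemma 3(ii), the matrix from step (e) satisfies

$$
\|\widehat A-\max(A,z_{j+1})\|\le4\Gamma^{3/2}n^{1/2}\sigma^{1/8}\le\frac{\varepsilon}{3\kappa}\le\frac{z_{j+1}}2. \tag{6}
$$

This completes the induction.

At the last stage, $P=I$ and $\max(A,z_J)=A$. Thus (6) is the claimed bound for $\widehat A$, and (4) gives $\|\widehat B-B\|\le\sqrt5\,\sigma^{3/8}+\sigma\le\varepsilon$. ∎

**Remark 5.**

1. The theorem is also a result on learning $A$. For example, a fixed nonzero power $L^\alpha$ of a sparse positive definite matrix with known pattern can be learned, after scaling, from $k\,\mathrm{polylog}$ products with $L^\alpha$. The output $\widehat A$ is a preconditioner with relative condition number at most $2$.
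2. For a heat kernel $A=e^{-tL}$ with $L\succeq0$, the count is polynomial in $t\|L\|$, whereas $\sqrt\kappa=e^{t\|L\|/2}$. The products must then be accurate to $O(t\|L\|+\log(n/\varepsilon))$ digits.
3. Suppose that the entries of $f(A)$ decay at a fixed exponential rate with distance in a known graph of polynomial growth. Truncation at distance $O(\log N)$ then meets the hypothesis with $k=\mathrm{polylog}\,N$.

### 2.3 Extension to unknown patterns

The construction of the preconditioner used the fit only through (4). We can obtain (4) without knowing the supports.

**Theorem 6.** *Assume the hypotheses of Theorem 4, except that $S$ is an arbitrary $k$-sparse matrix with unknown pattern. The same error bounds can be achieved with probability at least $1-\nu$, with a $k$-sparse $\widehat B$, using*

$$
O\big((k\log n+\log(N/\nu))\log\kappa\,\log^2N\big)
$$

*products and $n^{2k}\,\mathrm{poly}(n,\log(N/\nu))$ time.*

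*Proof.* Let $r=\min\{2k,n\}$. Take $s=O(k\log n+\log(J/\nu))$ large enough that, with probability at least $1-\nu$, (3) holds for all supports of size $r$.

In step (b), minimize $L_i$ over all vectors with at most $k$ nonzero entries. In step (c), start with $K^\circ=\sigma\Gamma^2I$ and visit each set $\Omega$ of size $r$ once. Add $K_\Omega$ to $K^\circ$ unless $K_\Omega\preceq K^\circ$ already holds. Then set $K=4nK^\circ$. At the end, $K_\Omega\preceq K^\circ$ for every such $\Omega$.

The value of $L_i$ is at most $5$ at the $i$th rows of both $S$ and $\widehat B$. The triangle inequality gives $E_i^THE_i\le20$. Since $E_i$ is supported in a set $\Omega$ of size $r$, we have $E_iE_i^T\preceq20K_\Omega\preceq20K^\circ$. Hence $E^TE\preceq5K$.

Each addition at least doubles $\det K^\circ$, and $K_\Omega\preceq\Gamma^2I$. After $t$ additions we therefore have $2^t\le(1+t/\sigma)^n$. This fails at $t=3nd$, so there are fewer than $3nd$ additions. Applying (5) to each added matrix gives

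$$
\langle P,K\rangle\le4n\big(n\sigma\Gamma^2+3nd\cdot9r\tau^2/\sigma\big)\le\sigma^{3/4}.
$$

Thus (4) holds, and the rest of the proof of Theorem 4 is unchanged. ∎

## 3 Approximation for matrix roots with an unknown pattern

For roots we can avoid enumerating supports and allow a much larger departure from sparsity. In this section products with $A$ are exact, $0\preceq A\preceq I$, and $B=A^{1/p}$ for a real $p>1$.

Put $c_p=p^3/(p-1)$, so that $c_p\ge27/4$. For $0<\delta\le1$, the symbol $\Lambda(\delta)$ denotes a quantity of size

$$
\Lambda(\delta)=\big(c_p\ln(e/\delta)\big)^{O(p)} .
$$

The constant in the exponent is absolute and may change between occurrences.

### 3.1 Strategy for recovering matrix roots

Suppose that we know a symmetric $\widehat B$ with

$$
\|\widehat B-B\|\le\delta\le1. \tag{7}
$$

We use it to solve shifted systems with $A$. These solves let us apply $B$ with error $\delta/40$. We then fit a sparse matrix to the resulting operator, which gives (7) with $\delta/2$.

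#### 3.1.1 Solving shifted systems

Let $\widehat A=(\widehat B+\delta I)^p$ and $\mu(z)=z^{1/p}/(c_p\delta)$.

**Lemma 7.** *If (7) holds, then $\|z(A+z)^{-1}-z(\widehat A+z)^{-1}\|\le1/\mu(z)$ for all $z>0$.*

*Proof.* Let $F(\zeta)=\zeta^p/(1+\zeta^p)$. On the sector $|\arg\zeta|\le\pi/(2p)$ we have $|F(\zeta)|\le\min\{1,|\zeta|^p\}$. For positive definite $X$ and $W$, Cauchy's formula gives

$$
F(X)-F(W)=\frac1{2\pi i}\int F(\zeta)(\zeta-X)^{-1}(X-W)(\zeta-W)^{-1}\,d\zeta
$$

over the two boundary rays, since the arcs at $0$ and $\infty$ contribute nothing in the limit. A point of modulus $r$ on these rays has distance $r\sin(\pi/2p)\ge r/p$ from $[0,\infty)$. Hence

$$
\|F(X)-F(W)\|\le\frac{p^2}\pi\|X-W\|\int_0^\infty\frac{\min\{1,r^p\}}{r^2}\,dr=\frac{c_p}\pi\|X-W\| .
$$

This extends to semidefinite matrices by continuity. Take $X=z^{-1/p}B$ and $W=z^{-1/p}(\widehat B+\delta I)$, for which $\|X-W\|\le2\delta z^{-1/p}$. ∎

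Call a symmetric $M$ a *$\xi$-inverse* of $A+z$ if

$$
\|I-(A+z)^{1/2}M(A+z)^{1/2}\|\le\xi .
$$

The Newton–Schulz step $M\mapsto2M-M(A+z)M$ turns a $\xi$-inverse into a $\xi^2$-inverse.

**Proposition 8.** *Given $\widehat B$ satisfying (7), a shift $z\ge(\delta/200)^p$ and $0<\xi\le1/2$, we can apply a fixed $\xi$-inverse of $A+z$ to any vector using $\Lambda(\delta)\log(1/\xi)$ products with $A$.*

*Proof. One level.* Let $w$ be a shift with $\mu=\mu(w)\ge256$, and let $M$ be a $1/\mu$-inverse of $A+w$ that costs $T$ products. We claim that, for any $w'\in[w/\sqrt\mu,w]$, there is a $1/\mu(w')$-inverse of $A+w'$ that costs $8T+3$ products.

Put $\Delta=w-w'$ and

$$
R=(A+w)^{-1},\qquad Q=I-\Delta R=(A+w')R,\qquad \widehat Q=I-\Delta(\widehat A+w)^{-1}.
$$

Then $\mu^{-1/2}I\preceq Q\preceq I$. Lemma 7 gives $\|Q-\widehat Q\|\le1/\mu$, and so

$$
\|Q^{-1/2}\widehat QQ^{-1/2}-I\|\le\mu^{-1/2}. \tag{8}
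$$

The matrix $\widehat Q$ is explicit, so $M'=M+\Delta M\widehat Q^{-1}M$ costs $2T$ products.

Write $M=R^{1/2}(I+\Theta)R^{1/2}$ with $\|\Theta\|\le1/\mu$. Then

$$
(A+w')^{1/2}M'(A+w')^{1/2}=Q+Q^{1/2}\Theta Q^{1/2}+U\big(Q^{1/2}\widehat Q^{-1}Q^{1/2}\big)U^T, \tag{9}
$$

where

$$
U=(I-Q)^{1/2}+Q^{1/2}\Theta(I-Q)^{1/2}Q^{-1/2}.
$$

The second term of $U$ has norm at most $\mu^{-3/4}$. By (8), the right side of (9) differs from $Q+(I-Q)=I$ by at most

$$
\frac1\mu+\frac{(1+\mu^{-3/4})^2}{1-\mu^{-1/2}}-1\le2\mu^{-1/2}\qquad(\mu\ge256).
$$

Two Newton–Schulz steps reduce this error to $16/\mu^2\le1/\mu\le1/\mu(w')$. They raise the cost to $8T+3$, which proves the claim.

*The number of levels.* Let

$$
w_*=(256c_p\delta)^p,\qquad w_0=\max\{w_*,(c_p\delta)^{-p/(p-1)}\},
$$

so that $\mu(w_*)=256$. For $w\ge w_0$, the matrix $I/w$ is a $1/w$-inverse of $A+w$, and $1/w\le1/\mu(w)$. It costs no products. Also $\ln\mu(w_0)\le c_p\ln(e/\delta)$.

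A full step $w'=w/\sqrt{\mu(w)}$ multiplies $\ln\mu$ by $1-1/(2p)$. Every shift in $[w_*,w_0]$ is therefore reached within

$$
\ell=1+2p\ln\big(c_p\ln(e/\delta)\big)
$$

levels. For every $w\ge w_*$ we obtain a $1/256$-inverse of $A+w$ that costs at most $8^\ell=\Lambda(\delta)$ products.

*The final shift and accuracy.* Let $w=\max\{z,w_*\}$, and let $M$ be half of the inverse just constructed for $A+w$. The eigenvalues of $(A+z)^{1/2}M(A+z)^{1/2}$ lie in $[z/(4w),1]$. Richardson iteration with $t$ steps applies the symmetric matrix

$$
\sum_{l<t}M\big(I-(A+z)M\big)^l,
$$

which is a $(1-z/(4w))^t$-inverse of $A+z$. Since $w/z\le(51200c_p)^p$, it suffices to take $t=\Lambda(\delta)\log(1/\xi)$. ∎

#### 3.1.2 Applying the root

We use the following form of [22, Theorem 5.1]. Suppose that $u$ is analytic for $|\operatorname{Im}t|<\pi/2$, tends to zero uniformly as $|\operatorname{Re}t|\to\infty$, and has $\int|u|\le M_0$ on each horizontal line in this strip. Then the trapezoidal rule on $\mathbb R$ with step $h$ has error at most $2M_0/(e^{\pi^2/h}-1)$.

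**Lemma 9.** *Given $\widehat B$ satisfying (7), we can apply a fixed symmetric $\widetilde B$ with $\|\widetilde B-B\|\le\delta/40$ to any vector using $\Lambda(\delta)$ products with $A$.*

*Proof.* Let $\alpha=1/p$. For $0\le x\le1$,

$$
x^\alpha=\int_{\mathbb R}u_x(t)\,dt,\qquad u_x(t)=\frac{\sin\pi\alpha}\pi\,\frac{xe^{\alpha t}}{x+e^t}.
$$

In the strip, $|x+e^t|\ge\max\{x,|e^t|\}$. Therefore

$$
|u_x(t)|\le\min\{\alpha e^{\alpha\operatorname{Re}t},\ (1-\alpha)e^{(\alpha-1)\operatorname{Re}t}\},
$$

and we may take $M_0=2$. The step $h=\pi^2/\ln(1+800/\delta)$ gives error at most $\delta/200$.

Use the nodes $t_l=p\ln(\delta/200)+lh$. Keep those from $l=0$ up to the first node beyond $\frac p{p-1}\ln(200/\delta)$. Each discarded tail contributes at most $\delta/200$. This gives

$$
\Big|x^\alpha-\sum_l\omega_l\frac x{x+z_l}\Big|\le\frac{3\delta}{200},\qquad z_l=e^{t_l}\ge(\delta/200)^p .
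$$

There are $O(c_p\ln^2(e/\delta))$ terms. The weights are positive and satisfy $\ln(1+\sum_l\omega_l)=O(c_p\ln(e/\delta))$.

Let $M_l$ be the $\xi$-inverse of $A+z_l$ from Proposition 8, with $\xi=\delta/(200(1+\sum_l\omega_l))$. Since $\|z_lM_l-z_l(A+z_l)^{-1}\|\le\xi$, the matrix $\widetilde B=\sum_l\omega_l(I-z_lM_l)$ has the required properties. ∎

#### 3.1.3 Fitting a sparse matrix

The error will halve only if the fitting step loses no more than a constant factor in the $2$-norm. Row-wise error bounds do not ensure this, so we fit all rows together. The next lemma holds for any symmetric $B$ and any $\delta>0$.

**Lemma 10.** *Let $B,S,\widetilde B,\widehat B$ be symmetric, with $S$ $k$-sparse, and suppose that*

$$
\|S-B\|\le\delta/40,\qquad\|\widetilde B-B\|\le\delta/40,\qquad\|\widehat B-B\|\le\delta .
$$

*Given $\widehat B$, $k$ and $\delta$, we can compute in polynomial time a symmetric $O(k\log(2k)\log n)$-sparse matrix $X$ such that $\|X-B\|\le\delta/2$ with probability at least $1-\nu$. The computation uses $O(k^2\log^4(n/\nu))$ products with $\widetilde B$.*

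*Proof. A convex set containing $S$.* Obtain $T$ from $\widehat B$ by keeping the entries of modulus greater than $\delta/\sqrt k$. Each row of $\widehat B-S$ has $2$-norm at most $2\delta$.

Outside the support of $S$, a row of $T$ therefore has at most $4k$ nonzero entries, whose moduli sum to at most $4\sqrt k\delta$. On the support of $S$, the moduli in a row of $T-S$ sum to at most $3\sqrt k\delta$. Thus $T$ is $5k$-sparse and

$$
S\in T+\rho\,\mathcal C,\qquad\rho=7\sqrt k\,\delta,\qquad
\mathcal C=\Big\{Z=Z^T:\ \max_i\textstyle\sum_j|Z_{ij}|\le1\Big\}.
$$

Every member of $\mathcal C$ has $2$-norm at most one.

For symmetric $W$, the maximum of $\langle W,Z\rangle$ over $\mathcal C$ is attained at $(\Pi+\Pi^T)/2$, where $\Pi$ is a signed permutation matrix maximizing $\langle W,\Pi\rangle$. This follows from Birkhoff's theorem, and finding $\Pi$ is an assignment problem. For general $W$ we use its symmetric part.

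*The iteration.* Let $q$ be the least even integer with $q\ge\log_2n$. For symmetric $R$ write $|R|_q=(\operatorname{tr}R^q)^{1/q}$, so that $\|R\|\le|R|_q\le2\|R\|$. Set

$$
\gamma=\frac{\delta}{40\rho},\qquad h=\frac{\delta^2}{800q\rho^2},\qquad t_*=\Big\lceil h^{-1}\ln\frac{225\rho^2}{\delta^2}\Big\rceil=O(qk\log(2k)).
$$

Start from $X=T$ and repeat the following step $t_*$ times. With $R=\widetilde B-X$ and a fresh $n\times s$ matrix $G$ of independent $\mathcal N(0,1/s)$ entries, form

$$
\widetilde W=(R^{q/2}G)(R^{q/2-1}G)^T .
$$

Find $Z\in\mathcal C$ maximizing $\langle\widetilde W,Z\rangle$ as above, put $V=T+\rho Z$, and replace $X$ by $X+h(V-X)$.

*The gradient estimate.* Let $a_i=\|R^{q/2}e_i\|$, $b_j=\|R^{q/2-1}e_j\|$ and $r=|R|_q$. By polarization and the chi-square tail bound,

$$
|\widetilde W_{ij}-(R^{q-1})_{ij}|\le\gamma a_ib_j
$$

except with probability $4e^{-s\gamma^2/8}$. With $s=O(k\log(n/\nu))$, this holds for all entries and all steps with probability at least $1-\nu$.

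We have $\|a\|^2=r^q$ and, by Hölder's inequality, $\|b\|^2\le n^{2/q}r^{q-2}\le4r^{q-2}$. The set $\mathcal C$ is closed under taking entrywise moduli, so

$$
|\langle\widetilde W-R^{q-1},Z'\rangle|\le\gamma\|a\|\|b\|\le2\gamma r^{q-1}\qquad(Z'\in\mathcal C).
$$

Now $S-X=R-(\widetilde B-S)$ and $|\widetilde B-S|_q\le\delta/10$. Optimality of $Z$ and Hölder's inequality give

$$
\langle R^{q-1},V-X\rangle\ge\langle R^{q-1},S-X\rangle-4\gamma\rho r^{q-1}\ge r^q-\frac\delta5r^{q-1}. \tag{10}
$$

*Convergence.* For $q\ge2$, the Ball–Carlen–Lieb inequality [6] gives

$$
|R+D|_q^2+|R-D|_q^2\le2|R|_q^2+2(q-1)|D|_q^2 .
$$

For $r>0$, bounding $|R+D|_q^2$ below by its tangent at $R$ yields

$$
|R-D|_q^2\le r^2-2r^{2-q}\langle R^{q-1},D\rangle+2q|D|_q^2 .
$$

Take $D=h(V-X)$, so that $|D|_q\le4h\rho$. By (10), the next residual satisfies

$$
r_{\rm new}^2\le r^2-2hr^2+\frac{2h\delta r}5+32qh^2\rho^2\le(1-h)r^2+\frac{2h\delta^2}{25}.
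$$

This bound also holds when $r=0$.

Initially $r\le3\rho$. After $t_*$ steps we therefore have $r^2\le3\delta^2/25$, and $\|X-B\|\le r+\delta/40\le\delta/2$. The output is $(5k+2t_*)$-sparse, and the number of products is $t_*qs/2=O(k^2\log^4(n/\nu))$. ∎

These three steps give Algorithm 2.

**Algorithm 2 (error halving for matrix roots).**

*Input:* products with $A$; $p,k,\varepsilon,\nu$.

*Output:* a sparse symmetric $\widehat B\approx A^{1/p}$.

1. Set $\widehat B=0$ and $\delta=1$.
2. While $\delta>\varepsilon$:
   - (a) Define the operator $\widetilde B$ from $\widehat B$ by Lemma 9.
   - (b) Compute $X$ by Lemma 10, with failure probability $\nu/\lceil\log_2(1/\varepsilon)\rceil$.
   - (c) Replace $\widehat B$ by $X$ and $\delta$ by $\delta/2$.

### 3.2 Analysis of Algorithm 2

**Theorem 11 (Algorithm 2).** *Let $0\preceq A\preceq I$ be accessed through exact products, and let $p>1$. Suppose that $\|A^{1/p}-S\|\le\varepsilon/40$ for some unknown symmetric $k$-sparse matrix $S$. With probability at least $1-\nu$, Algorithm 2 returns a symmetric $O(k\log(2k)\log n)$-sparse matrix with*

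$$
\|\widehat B-A^{1/p}\|\le\varepsilon .
$$

*The number of products with $A$ is at most*

$$
k^2\log^4(n/\nu)\,\Big(\frac{p^3}{p-1}\ln\frac e\varepsilon\Big)^{O(p)},
$$

*and the time is polynomial in $n$ and in this bound.*

*Proof.* Condition (7) holds initially because $\|B\|\le1$. In each round $\delta>\varepsilon$, so $\|S-B\|\le\delta/40$. Lemmas 9 and 10 then give (7) with $\delta/2$.

There are $\lceil\log_2(1/\varepsilon)\rceil$ rounds, and a union bound gives the success probability. Each product with $\widetilde B$ costs at most $\Lambda(\varepsilon)$ products with $A$. The number of rounds, and its effect on the logarithms in Lemma 10, are absorbed into $\Lambda(\varepsilon)$. The remaining work consists of dense matrix operations and assignment problems. ∎

**Remark 12.**

1. The matrix $A$ may be singular, and the approximation factor $40$ is independent of $n$, $k$ and $p$. For fixed $p$, the polynomial degree $\varepsilon^{-p/2}$ is replaced by a power of $\log(1/\varepsilon)$.
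2. For integer $p$, one could approximate $A$ by a sparse matrix and take its root. However, an error of order $\varepsilon$ in $A$ can become an error of order $\varepsilon^{1/p}$ in the root. Theorem 11 avoids this loss, including for the square root.

### 3.3 Extension to the logarithm

If $\log A$ is sparse, then a high root of $A$ is nearly sparse. We can learn that root and use it to solve systems with $A$.

**Theorem 13.** *Let $A$ be symmetric with eigenvalues in $[1/\kappa,1]$, accessed through exact products. Let $\kappa\ge16$ and $2\le k\le\kappa$, and put*

$$
\mathcal L=\sqrt{\ln\kappa\cdot\ln\ln\kappa\cdot\ln k}.
$$

*Suppose that $\|\log A-S\|\le\min\{\varepsilon,e^{-2\mathcal L}\}/100$ for some unknown symmetric $k$-sparse $S$. With probability at least $1-\nu$, we can find an $O(k\log k\log n)$-sparse matrix within $\varepsilon$ of $\log A$ using*

$$
k^{O(1)}e^{O(\mathcal L)}\,\mathrm{polylog}\big(n/(\varepsilon\nu)\big)
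$$

*products. The time is polynomial in $n$ and in this bound.*

*Proof.* Set

$$
p=\max\Big\{2,\sqrt{\ln\kappa\ln k/\ln\ln\kappa}\Big\},\qquad b=\frac{\ln\kappa}p,\qquad\delta=e^{-b}.
$$

Then $p\le\ln\kappa$ and $b\ln k\le\mathcal L$. It follows that $\delta\ge e^{-2\mathcal L}$ and $\Lambda(\delta)=e^{O(p\ln\ln\kappa)}=e^{O(\mathcal L)}$.

*Learning a root.* Let $\eta=\|\log A-S\|$. Duhamel's formula gives

$$
\|A^{1/p}-e^{S/p}\|\le(\eta/p)e^{\eta/p}\le\delta/100 .
$$

The spectrum of $S/p$ lies in $[-b-1,1]$. On this interval, a Taylor polynomial of degree $O(b+1)$ approximates the exponential within $\delta/100$. Hence $A^{1/p}$ is within $\delta/40$ of a symmetric $k'$-sparse matrix, where

$$
k'\le k^{O(b+1)}=k^{O(1)}e^{O(\mathcal L)}.
$$

Theorem 11 provides $\widehat B$ satisfying (7), within the stated cost.

*Applying the logarithm.* Since $\delta^p=1/\kappa$, Proposition 8 supplies $\xi$-inverses of $A+z$ for all $z\ge1/\kappa$. Each costs $e^{O(\mathcal L)}\log(1/\xi)$ products. For $0<z<1/\kappa$ we have

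$$
\tfrac12(A+1/\kappa)\preceq A+z\preceq A+1/\kappa,
$$

so Richardson iteration gives $\xi$-inverses for these shifts at the same order of cost.

For $x\in[1/\kappa,1]$,

$$
\log x=\int_{\mathbb R}\Big(\frac{e^t}{1+e^t}-\frac{e^t}{x+e^t}\Big)dt .
$$

For $|\operatorname{Im}t|\le\pi/2$, the integrand is bounded in modulus by $\min\{\kappa e^{\operatorname{Re}t},e^{-\operatorname{Re}t}\}$. As in Lemma 9, use a trapezoidal rule with $O(\log^2(\kappa/\varepsilon))$ nodes and inverses with $\log(1/\xi)=O(\log(\kappa/\varepsilon))$. This gives a fixed symmetric operator within $\varepsilon/40$ of $\log A$.

*Fitting.* Apply Lemma 10 repeatedly with this operator, with $\log A$ in place of $B$. Start from the zero matrix and the error bound $\ln\kappa$. After $\lceil\log_2(\ln\kappa/\varepsilon)\rceil$ rounds the error is at most $\varepsilon$. Allot failure probability $\nu/2$ to these rounds and $\nu/2$ to learning the root. Powers of $\log\kappa$ are absorbed into $e^{O(\mathcal L)}$. ∎

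## 4 Discussion and extensions

Under the hypotheses above, the cost of recovering a sparse $f(A)$ need not be the number of measurements times a Krylov degree. For small $k$ and large $\kappa$, the whole of $f(A)$ can be found with asymptotically fewer products than a single linear solve requires for a general matrix with the same condition number.

The results are asymptotic, and we have not tested the algorithms numerically. The constants and the powers of the logarithms are large, particularly in Algorithm 2. Both algorithms perform dense linear algebra on the matrices they construct, so they are aimed at problems where products with $A$ are the scarce resource. Theorems 4 and 6 allow errors in those products, but we have not analyzed rounding errors elsewhere.

Three questions remain open.

1. For unknown patterns and unrestricted $k$, we obtain polynomial time together with polylogarithmic dependence on the conditioning only for roots. Can the factor $n^{2k}$ in Theorem 6 be removed for the logarithm or the inverse?
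2. Does the constant-factor guarantee of Theorem 11 extend to functions that are unbounded at the origin?
3. What can be done for nonnormal matrices, where the semidefinite order used in both algorithms is unavailable?
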